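\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\pd}{\partial}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\co}{\overline{\mathrm{co}}\,}
\newcommand{\sg}{\mathrm{sing}}

\begin{document}

\title{\textbf{Equilibrium Interest Rates under Time-Varying Incomplete Preferences, and an It\^o Formula for Random Convex Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the asset prices generated by the time-varying incomplete preferences of \cite[Xia, 2023]{X}, under which an investor's tastes fill a random convex set made of a set-valued It\^o process, an expanding component, and a contracting component. We consider one-good Brownian exchange economies with finitely many investors, smooth Inada utilities, an It\^o aggregate endowment, and full-dimensional, untruncated taste sets, and the equilibria supported by smooth positive weights on tastes. First, we prove an It\^o formula for such sets, with no boundary regularity, provided that the contracting components have finite Hausdorff variation. It rests on a convexity inequality for the volume of a convex hull whose points move in arbitrary directions. Under the same proviso every such equilibrium has a money market account, and the market price of risk contains an explicit boundary integral. Then, for economies without contracting components, we characterize the state price densities that can occur: apart from integrability, the only restriction is that cumulative interest exist and have a nonincreasing singular part. Whatever the weights, this part vanishes if and only if the volume of every taste set is an It\^o process. Finally, given at least two taste parameters and two Brownian motions, we construct a taste process with a contracting component such that a single investor who has it, among others who satisfy the proviso, deprives every such equilibrium of a money market account.
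\end{abstract}

\section{Introduction}\label{s:1}

We study equilibrium in an economy whose investors cannot rank all consumption plans, and whose indecisiveness changes over time. The preferences are those of \cite[Xia, 2023]{X}. An investor has one utility criterion for each taste $i\in\R^d$, and the tastes in force at time $t$ form a random compact convex set $\I_t$. That paper treats the investor's problem in a given diffusion market with a given short rate. It names as its ultimate goal an equilibrium theory through which incompleteness, time variation, and their coexistence could be tested on asset prices (\cite[Xia, 2023, Sect.~7]{X}).

There are two obstacles. First, different weightings of tastes support different equilibria, so a useful prediction has to survive the choice of weights. Second, it is unclear that equilibrium prices are semimartingales at all.

A simple illustration shows what is at stake. Take one investor with a constant endowment, equal marginal utilities at that endowment, and equal weights on all tastes. The state price density is then proportional to the volume $|\I_t|$. If $\I_t=[0,1+\max_{s\le t}W_s]$ for a Brownian motion $W$, the money market account is $1/|\I_t|$. It loses value, but only on a set of times of Lebesgue measure zero, so that there is no short rate. In higher dimensions $\I_t$ may be the convex hull of infinitely many martingales added to a growing and a shrinking body. Its faces appear and disappear, and the very existence of a money market account depends on whether its volume is a semimartingale.

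We work in a one-good exchange economy with smooth Inada utilities, an It\^o aggregate endowment, and full-dimensional, untruncated taste sets. An equilibrium is called \emph{regular} if it is supported by smooth positive weights. The paper makes four contributions.

\begin{itemize}
\item Show that the weighted volume of a convex hull of linearly moving points is a difference of convex functions of time, with bounds free of the number of points (Theorem~\ref{thm:1}).
\item Derive an It\^o formula for taste sets whose contracting component has finite Hausdorff variation (Theorem~\ref{thm:2}). With such sets every regular equilibrium has a money market account and an explicit premium for indecisiveness risk (Theorem~\ref{thm:4}(i)).
\item Find the exact restriction that economies without contracting components place on state price densities, and a criterion for the existence of a short rate in them that involves no weights, utilities, or endowments (Theorem~\ref{thm:4}(ii) and (iii)).
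\item Show that, with two or more taste parameters and Brownian motions, one investor's contracting component can destroy the semimartingale property of prices in all regular equilibria at once (Theorems~\ref{thm:3} and~\ref{thm:4}(iv)).
\end{itemize}

\subsection{Literature review}

Equilibria under incomplete preferences have been studied in \cite[Rigotti and Shannon, 2005]{RS} and \cite[Dana and Riedel, 2013]{DR} for imprecise beliefs, and in \cite[Carlier and Dana, 2013]{CD} for fixed families of utilities. Our existence statement uses the standard Negishi method (\cite[Karatzas et al., 1990]{KLS1}, \cite[Dana, 1993]{D}), and no novelty is claimed for it. With smooth complete preferences, an It\^o aggregate endowment produces a short rate and the consumption-based capital asset pricing model (\cite[Duffie and Zame, 1989]{DZ}). Singular interest was found in \cite[Karatzas et al., 1991]{KLS2}, where it comes from consumption hitting zero. The Inada conditions exclude that mechanism here.

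For set-valued stochastic integrals we refer to \cite[Kisielewicz, 2020]{K}. It\^o formulas are available for sets carried by a smooth stochastic flow (\cite[Kunita, 1990]{Ku}) and for set-valued functions with smooth boundaries (\cite[\.I\c{s}eri and Zhang, 2023]{IZ}). Neither setting covers convex hulls of martingales. The idea of expressing indecisiveness risk through a boundary velocity is due to \cite[Xia, 2023, Thm.~4]{X}. We construct the normal velocity without Malliavin differentiability, in the spirit of the results of \cite[Bouleau, 1984]{B} and \cite[Grinberg, 2013]{G} on convex functions of finite-dimensional semimartingales.

On the geometric side, \cite[Rogers and Shephard, 1958]{RSh} proved that the volume of a convex hull is convex in time when all points move at constant speeds \emph{parallel to one line}. Convexity fails for general directions, and Theorem~\ref{thm:1} is a substitute. Its proof starts from a known second variation formula (\cite[Colesanti, 2008]{C}, \cite[Kolesnikov and Milman, 2018]{KM}).

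Lastly, \cite[Lowther, 2016]{L} observed that a function convex in space and increasing in time preserves semimartingales, and asked about deterministic functions that decrease in time. The same asymmetry separates our expanding and contracting components. Our counterexample involves a random function and does not address his question.

\subsection{Structure of paper}

Section~\ref{s:2} sets up the economy. Section~\ref{s:3} develops the calculus of taste sets and shows where it fails. Section~\ref{s:4} gives the consequences for prices, with examples, and Section~\ref{s:5} concludes. The proofs are collected in Appendix~\ref{A}.

\section{Problem formulation}\label{s:2}

Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. All processes are progressively measurable. A property holds \emph{locally} if it holds up to each of a sequence of stopping times $\tau_r$ with $\PP(\tau_r=T)\to1$. Every continuous semimartingale has a unique decomposition
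\[
Y_t=Y_0+\int_0^t\langle\zeta_s,{\rm d}W_s\rangle+\int_0^tb_s\dd s+Y^{\sg}_t,
\]
where $Y^{\sg}$ is continuous and of finite variation, starts at zero, and is singular with respect to Lebesgue measure. We call $\zeta$ the volatility of $Y$, and call $Y$ an It\^o process if $Y^{\sg}=0$.

Let $\mathcal K$ be the family of nonempty compact convex subsets of $\R^d$, with Hausdorff distance $d_{\rm H}$. We write $|K|$ for volume, $\BB$ for the closed unit ball, and $\Ha$ for $(d-1)$-dimensional Hausdorff measure.

\subsection{Taste sets}

\begin{definition}\label{def:1}
An \emph{index process} is a $\mathcal K$-valued process with nonempty interior at all times, of the form
\begin{equation}\label{2.1}
\I_t=A^0_t+\co\{M^k_t:k\in\mathcal N\}+A^+_t+A^-_t,\qquad M^k_t=\int_0^tg_{k,s}\dd W_s.
\end{equation}
Here $\mathcal N$ is finite or countable and $\sum_k\int_0^T\|g_{k,s}\|^2_{\rm F}\dd s<\infty$ a.s. The $\mathcal K$-valued processes $A^0,A^+,A^-$ are continuous, $A^0$ is absolutely continuous for $d_{\rm H}$, $A^+$ is nondecreasing, and $A^-$ is nonincreasing.

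The index process is \emph{contraction-free} if $A^-$ is constant. It is \emph{tame} if $A^-$ has finite variation for $d_{\rm H}$.
\end{definition}

In \cite[Xia, 2023, Sect.~2.2]{X} the first two summands form a set-valued It\^o process $I_1$. The other two are built from further set-valued It\^o processes $I_2$ and $I_3$:
\begin{equation}\label{2.2}
\I_t=I_{1,t}+\bigcap_{s\le t}I_{2,s}+\co\bigcup_{s\le t}I_{3,s}.
\end{equation}
That paper also intersects the sum with a fixed parameter box. We omit this truncation and allow general monotone components.

A contraction-free process may still shrink through its drift and its martingales. Tameness is automatic if $d=1$ or if $A^-$ is a product of intervals. No variation condition is imposed on $A^+$.

Let $\HH=\ell^2(\mathcal N;\R^d)$, so that $M=(M^k)$ is a continuous $\HH$-valued local martingale. Let $\Lambda$ consist of the nonnegative sequences $(\lambda_k)$ whose sum equals $1$ if $\mathcal N$ is finite, and is at most $1$ otherwise. It is compact under pointwise convergence, and for $x\in\HH$ we have $\co x:=\co\{x_k\}=\{\sum_k\lambda_kx_k:\lambda\in\Lambda\}$. We say that $\lambda\in\Lambda$ \emph{represents} $p\in\I_t$ if $p-\sum_k\lambda_kM^k_t\in A^0_t+A^+_t+A^-_t$.

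\subsection{The economy}

There are $N$ investors and one perishable good, which is the num\'eraire. Investor $n$ has an endowment rate $e^n$, an index process $\I^n$, and utility elements $u^n_i$. The following is assumed throughout.

\begin{assumption}\label{as:1}
(i) Each $e^n$ is nonnegative and not a.e.\ zero, and $D=\sum_ne^n$ is a strictly positive It\^o process with volatility $\sigma_D$.

(ii) Each $u^n_i(t,c)$ is $\mathcal C^3$ in $(i,t,c)\in\R^d\times[0,T]\times(0,\infty)$, with $\pd_cu^n_i>0$, $\pd_c^2u^n_i<0$, $\pd_cu^n_i(t,0+)=\infty$, and $\pd_cu^n_i(t,\infty)=0$.
\end{assumption}

Taste $i$ evaluates a plan by $\E\int_0^Tu^n_i(t,c_t)\mathbf 1_{\I^n_t}(i)\dd t$, and one plan is preferred to another when all tastes agree. As in \cite[Xia, 2023, Sect.~3.1]{X}, undominated plans are obtained by weighting the tastes. A \emph{weight} is a strictly positive function $w^n\in\mathcal C^2(\R^d)$. It gives the weighted utility and marginal utility
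\[
U^n_t(c)=\int_{\I^n_t}w^n(i)u^n_i(t,c)\dd i,\qquad \mu^n_t(c)=\pd_cU^n_t(c).
\]

\begin{definition}\label{def:2}
A \emph{regular equilibrium} with weights $(w^n)$ consists of strictly positive processes $\xi,c^1,\dots,c^N$ with $\E\int_0^T\xi D\dd t<\infty$ and $\sum_nc^n=D$, such that for each $n$:

(i) $\E\int_0^T\xi(c^n-e^n)\dd t\le0$;

(ii) no strictly positive plan $c$ satisfying this budget constraint makes $\E\int_0^T(U^n_t(c_t)-U^n_t(c^n_t))\dd t$ well defined and positive.
\end{definition}

\begin{proposition}\label{pro:1}
A regular equilibrium exists for all weights such that $\E\int_0^T\mu^n_t(D_t/N)D_t\dd t<\infty$ for every $n$. In any regular equilibrium the processes have continuous versions that satisfy, after each weight is multiplied by a positive constant,
\begin{equation}\label{2.3}
\mu^n_t(c^n_t)=\xi_t,\qquad\sum_nc^n_t=D_t,\qquad t\in[0,T].
\end{equation}
\end{proposition}

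We always use these versions and this normalization. If $D$ and $1/D$ are bounded, the integrability condition holds for all weights that decay fast enough, whatever the index processes.

A \emph{money market account} is a positive continuous finite-variation process $B$ with $B_0=1$ such that $\xi B$ is a local martingale. It exists if and only if $\xi$ is a semimartingale. In that case ${\rm d}\log B=-{\rm d}V/\xi$, where $V$ is the finite-variation part of $\xi$. A \emph{short rate} exists if $B$ exists and is absolutely continuous.

The price of the aggregate endowment is $S_t=\xi_t^{-1}\E_t\int_t^T\xi_sD_s\dd s$. The conditional expectation is a positive continuous semimartingale before $T$. Hence, on $[0,t]$ with $t<T$, $S$ is a semimartingale if and only if $\xi$ is.

\section{Stochastic calculus of taste sets}\label{s:3}

For $K\in\mathcal K$ put
\[
F_\varphi(K)=\int_K\varphi(i)\dd i,\qquad G(K)=|K+\BB|.
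\]

\subsection{A convexity inequality}

Suppose each point of a convex set moves at its own constant velocity. The next theorem says that any failure of convexity of the weighted volume is paid for by the volume $G$ of the unit neighborhood.

\begin{theorem}\label{thm:1}
Let $\mathbf K\subset\R^d\times\R^d$ be nonempty, compact, and convex, with $|z|\le\eta$ for all $(p,z)\in\mathbf K$. Put $K(s)=\{p+sz:(p,z)\in\mathbf K\}$, and suppose $K(s)\subseteq\varrho\BB$ for $s$ in an interval $J$. Let $\varphi\in\mathcal C^1(\R^d)$ satisfy $|\varphi|\le1$ and $|\nabla\varphi|\le1$ on $(\varrho+1)\BB$, and let $C_0$ be $(d+4)/2$ times the surface area of that ball. Then
\begin{equation}\label{3.1}
s\longmapsto F_\varphi(K(s))+\varepsilon G(K(s))+C_0\eta^2s^2/\varepsilon
\end{equation}
is convex on $J$ for $\varepsilon=1$. If $\varphi\ge0$ on $(\varrho+1)\BB$, it is convex for every $\varepsilon\in(0,1]$.
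\end{theorem}

Subtracting the case $\varphi=0$ shows that $F_\varphi(K(s))$ is a difference of convex functions. The case $\varepsilon=1$ will give the semimartingale property, and the limit $\varepsilon\searrow0$ will give the sign of singular interest.

\subsection{An It\^o formula}

Equilibrium prices depend on the taste sets only implicitly. We therefore describe admissible functionals by a first-order expansion, borrowing the idea of controlled paths from \cite[Gubinelli, 2004]{Gu}.

\begin{definition}\label{def:3}
Let $y$ be a continuous $\R^l$-valued semimartingale. A continuous process $Y$ is a \emph{smooth functional} of $(\I^1,\dots,\I^N,y)$ if, for $s\le t$,
\begin{equation}\label{3.2}
Y_t-Y_s=\sum_n\big(F_{\varphi^n_s}(\I^n_t)-F_{\varphi^n_s}(\I^n_s)\big)+\langle\pi_s,y_t-y_s\rangle
+O\Big(\sum_n|\I^n_t\triangle\I^n_s|^2+|y_t-y_s|^2\Big),
\end{equation}
locally with a deterministic constant. Here $\pi$ is a continuous process, $\varphi^n_t(i)$ is adapted, and $\varphi^n$ and $\nabla_i\varphi^n$ are continuous in $(t,i)$.
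\end{definition}

By Taylor's formula, $\int_{\I_t}\varphi(i,y_t)\dd i$ is a smooth functional for every $\varphi\in\mathcal C^2$. In particular, so is $|\I_t|$. Recall that $\Ha$-a.e.\ $p\in\pd\I_t$ has a unique outer unit normal $\nu(p)$.

\begin{theorem}\label{thm:2}
Let $\I^1,\dots,\I^N$ be tame, and let $Y$ be a smooth functional of $(\I^1,\dots,\I^N,y)$.

(i) For each of these index processes, for a.e.\ $t$, a.s., and for $\Ha$-a.e.\ $p\in\pd\I_t$, the \emph{normal velocity}
\[
\mathbf v_t(p)=\sum_k\lambda_k\,g_{k,t}^{\intercal}\nu(p)\in\R^m
\]
is the same for all $\lambda$ representing $p$.

(ii) $Y$ is a semimartingale. If $\sigma_y$ is the volatility matrix of $y$, the volatility of $Y$ is
\begin{equation}\label{3.3}
\zeta_t=\sum_n\int_{\pd\I^n_t}\varphi^n_t\,\mathbf v^n_t\dd\Ha+\sigma_{y,t}^{\intercal}\pi_t.
\end{equation}

(iii) Suppose that all $\I^n$ are contraction-free. Then each $|\I^n|^{\sg}$ is nondecreasing. If also $y$ is an It\^o process and all $\varphi^n$ are strictly positive, then $Y^{\sg}$ is nondecreasing, and a.s.\ the measures ${\rm d}Y^{\sg}$ and $\sum_n{\rm d}|\I^n|^{\sg}$ have the same null sets.
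\end{theorem}

\subsection{Contracting indecisiveness}

The two monotone components look symmetric in (\ref{2.2}), but the hypothesis on $A^-$ cannot be removed.

\begin{theorem}\label{thm:3}
Let $d\ge2$ and $m\ge2$. There is an index process $\I^\circ$ of the form (\ref{2.2}), with $I_3=\{0\}$ and two continuous square-integrable It\^o integrands in each of $I_1$ and $I_2$, that has the following property. For every open set $O\subseteq\R^l$, every continuous $O$-valued semimartingale $y$ on $[T/2,3T/4]$, and every strictly positive $\varphi\in\mathcal C^2(\R^d\times O)$, the process $\int_{\I^\circ_t}\varphi(i,y_t)\dd i$ is not a semimartingale on $[T/2,3T/4]$.
\end{theorem}

In the construction, a line with Brownian slope and height cuts tastes away from a triangle, and $I_1$ is a segment parallel to that line. Above each point of the base, the line sets new record lows at its own times. The segment turns each such local cut into a first-order loss of area, and the losses from different points add up to infinity.

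\section{Equilibrium prices}\label{s:4}

\subsection{Risk premia and interest}

In a regular equilibrium, define the marginal utility density and the risk tolerances by
\[
\psi^n_t(i)=w^n(i)\,\pd_cu^n_i(t,c^n_t),\qquad\gamma^n_t=-\frac{\mu^n_t(c^n_t)}{\pd_c\mu^n_t(c^n_t)},\qquad\gamma_t=\sum_n\gamma^n_t.
\]
The following is our main result.

\begin{theorem}\label{thm:4}
Let Assumption~\ref{as:1} hold.

(i) If all index processes are tame, then every regular equilibrium has a money market account $B$. Moreover ${\rm d}\xi=-\xi({\rm d}\log B+\langle\theta,{\rm d}W\rangle)$, where
\begin{equation}\label{4.1}
\theta_t=\frac{\sigma_{D,t}}{\gamma_t}-\sum_n\frac{\gamma^n_t}{\gamma_t}\,
\frac{\int_{\pd\I^n_t}\psi^n_t\,\mathbf v^n_t\dd\Ha}{\int_{\I^n_t}\psi^n_t\dd i}.
\end{equation}

(ii) If all index processes are contraction-free, then in every regular equilibrium $(\log B)^{\sg}$ is nonincreasing, and a.s.\ the measures $-{\rm d}(\log B)^{\sg}$ and $\sum_n{\rm d}|\I^n|^{\sg}$ have the same null sets. In particular, a short rate exists if and only if every volume $|\I^n|$ is an It\^o process.

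(iii) Conversely, fix the endowments. Let $\xi$ be a positive continuous process with $\E\int_0^T\xi D\dd t<\infty$ that has a money market account with $(\log B)^{\sg}$ nonincreasing. Then $\xi$ is the state price density of a regular equilibrium for some utilities and some contraction-free index processes with $d=1$.

(iv) Let $d\ge2$ and $m\ge2$. If $\I^1$ is the process $\I^\circ$ of Theorem~\ref{thm:3} and all other index processes are tame, then no regular equilibrium has a money market account, and in none is $S$ a semimartingale.
\end{theorem}

The first term in (\ref{4.1}) is the classical consumption premium. The second prices indecisiveness risk. It is the flow of marginal utility across the boundaries of the taste sets, averaged over investors by risk tolerance.

Assertions (ii) and (iii) describe exactly the state price densities of regular equilibria in contraction-free economies. The size of singular interest depends on the weights, but its sign and its timing do not. Assertion (iv) holds however small the first investor's endowment is.

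\subsection{Examples}

\noindent\textbf{Example 1. (Incompleteness or time variation alone)}\quad If each $\I^n$ is a fixed body, or a fixed body translated by an It\^o process, its volume is constant, and every regular equilibrium has a short rate. Suppose instead that preferences are complete, with a single taste $i^n_t$ following an It\^o process. The first-order conditions then make $\xi_t$ a $\mathcal C^2$ function of $(t,D_t,i^1_t,\dots,i^N_t)$, and a short rate exists again. Within these models, therefore, singular interest requires incompleteness and time variation together.

\medskip
\noindent\textbf{Example 2. (Socialization)}\quad The taste sets in \cite[Xia, 2023, Ex.~2 and 3]{X} are $[0,1+\lambda W^\uparrow]$ and $[0,1+\lambda W^\uparrow]\times[\sigma+1,\sigma+2]$, where $\lambda>0$, $W^\uparrow$ is the running maximum of $W$, and $\sigma$ is an It\^o process. Both are contraction-free with volume $1+\lambda W^\uparrow$. If one investor in a contraction-free economy has such a taste set, no regular equilibrium has a short rate. If the other taste sets are constant, the support of singular interest is exactly the set of record times of $W$.

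\medskip
\noindent\textbf{Example 3. (Imprecise dependence on a factor)}\quad Let $\I_t=\BB+\co\{0,W_t\}$ with $d=m$, so that there is no monotone component. For $d=1$ the volume is $2+|W|$, whose singular part is Brownian local time. For $d=2$ it is $\pi+2|W|$, which is an It\^o process. Thus the regular equilibria of this one-investor economy have a short rate when $d=2$ and none when $d=1$.

\section{Conclusions}\label{s:5}

For the regular equilibria of the economies studied here, cumulative interest carries information on preferences that does not depend on which equilibrium prevails. Any singular part rules out taste sets of fixed shape that are translated by It\^o processes. A singular part that is not nonincreasing reveals a contracting component. The absence of a money market account reveals a contracting component of infinite Hausdorff variation, and hence at least two taste parameters.

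Several questions are left open. Tameness is sufficient for a money market account and cannot be dropped, but we do not claim that it is necessary. We have not treated weights with atoms, a general binding truncation of the taste sets, or several goods. The conclusions concern continuously observed prices, and statistical tests from discrete data remain to be designed.

\appendix
\section{Mathematical proofs}\label{A}

Below, $C$ denotes a deterministic constant that may change from line to line. By Steiner's formula, on the convex subsets of a fixed ball we have $|K\triangle K'|\le Cd_{\rm H}(K,K')$, and $G$ is Lipschitz. Since intrinsic volumes are monotone, the same formula gives
\begin{equation}\label{A.0}
|K'\setminus K|\le G(K')-G(K)\qquad\text{if }K\subseteq K'.
\end{equation}

\medskip\noindent\textbf{Proposition~\ref{pro:1}}
\begin{proof}
By monotone convergence each $\mu^n_t$ is a decreasing bijection of $(0,\infty)$. For $\alpha$ in the unit simplex of $\R^N$, let $\xi^\alpha_t$ solve $\sum_n(\mu^n_t)^{-1}(\xi^\alpha_t/\alpha_n)=D_t$, with $(\mu^n_t)^{-1}(\infty)=0$. Call the summands $c^{n,\alpha}_t$. These quantities are continuous in $\alpha$. Some investor consumes at least $D/N$, so $\xi^\alpha\le\sum_n\mu^n(D/N)$.

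By dominated convergence, $b_n(\alpha)=\E\int_0^T\xi^\alpha(e^n-c^{n,\alpha})\dd t$ is continuous. Also $\sum_nb_n=0$, and $b_n>0$ when $\alpha_n=0$. By Brouwer's theorem the map $\alpha\mapsto(\alpha+b^+)/(1+\sum_nb_n^+)$ has a fixed point, at which $b_n^+=\alpha_n\sum_jb_j^+$. If the last sum were positive, all $b_n$ would be positive. Hence $b=0$ and all $\alpha_n>0$. Concavity gives $U^n(c)-U^n(c^{n,\alpha})\le\xi^\alpha(c-c^{n,\alpha})/\alpha_n$, which proves optimality.

Now take any regular equilibrium. Consider the set of $(t,\omega)$ on which $c^n$, $1/c^n$, $\xi$, $1/\xi$, and $d_{\rm H}(\I^n,\{0\})$ are at most $r$. Perturb $c^n$ by small multiples of a bounded process $h$ supported there with $\E\int\xi h\dd t=0$. Optimality gives $\E\int\mu^n(c^n)h\dd t=0$. So $\mu^n(c^n)/\xi$ is a.e.\ constant on that set and, letting $r\to\infty$, a.e.\ constant. Rescale $w^n$, and take the version that solves (\ref{2.3}) for all $t$.

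Locally we have $\I^n\subseteq\varrho\BB$, $|\I^n|\ge1/\varrho$, and $D\in[1/\varrho,\varrho]$. Then $\xi$ and $1/\xi$ are bounded. By Dini's theorem the Inada limit at zero is uniform on $\varrho\BB\times[0,T]$, so the $c^n$ stay in a compact subinterval of $(0,\infty)$. There $-\pd_c\mu^n$ is bounded above and away from zero. By the mean value theorem,
\begin{equation}\label{A.1}
c^n_t-c^n_s=-k_n(\xi_t-\xi_s)+O\big(|\I^n_t\triangle\I^n_s|+|t-s|\big),\qquad 1/C\le k_n\le C.
\end{equation}
Summing over $n$ gives
\begin{equation}\label{A.2}
\xi_t-\xi_s=O\Big(\sum_n|\I^n_t\triangle\I^n_s|+|t-s|+|D_t-D_s|\Big).
\end{equation}
Continuity follows.
\end{proof}

\medskip\noindent\textbf{Theorem~\ref{thm:1}}
\begin{proof}
We may take $J$ compact. The functionals $F_\varphi$ and $G$ are continuous on $\mathcal K$, and convexity passes to pointwise limits. By smoothing (\cite[Schneider, 2014, Thm.~3.4.1]{S}) and adding a small ball, we may therefore assume that the support function $H$ of $\mathbf K$ is smooth away from the origin, with a Hessian that degenerates only in the radial direction. This changes $\eta$ and the radius of $K(s)$ by arbitrarily small amounts.

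The support function of $K(s)$ is $h(s,\nu)=H(\nu,s\nu)$. Dots will denote derivatives in $s$. For a unit vector $\nu$, let $Q$ be the restriction of $\nabla^2_\nu h$ to $\nu^\perp$. It has eigenvalues $q_1,\dots,q_{d-1}>0$ and orthonormal eigenvectors $e_j$. Put $a_j=\langle\nabla_\nu\dot h,e_j\rangle$. For $d=1$, sums over $j$ are empty and determinants equal $1$.

\emph{Step 1: second variation.} The boundary point with normal $\nu$ is $p=\nabla_\nu h$. Its normal speed is $\dot h$, and the surface element is $\det Q\dd\nu$. Thus, integrating over the unit sphere,
\[
\dot F_\varphi=\int\varphi(p)\,\dot h\det Q\dd\nu.
\]
With $\nabla_S$ the spherical derivative, we have $\dot p=\nabla_S\dot h+\dot h\nu$ and $\dot Q=\nabla_S^2\dot h+\dot h\,\mathrm{Id}$. The cofactor matrix $Q^{-1}\det Q$ is divergence-free on the sphere (\cite[Cheng and Yau, 1976]{CY}).

Differentiate once more, and integrate the term containing $\nabla_S^2\dot h$ by parts. The spherical gradient of $\varphi(p)$ is $Q$ applied to the tangential part of $\nabla\varphi(p)$. Hence the two terms containing $\langle\nabla\varphi,\nabla_S\dot h\rangle$ cancel, and
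\begin{equation}\label{A.3}
\ddot F_\varphi=\int\Big\{\varphi(p)\Big(\ddot h-\sum_j\frac{a_j^2-\dot h^2}{q_j}\Big)+\dot h^2\langle\nabla\varphi(p),\nu\rangle\Big\}\det Q\dd\nu.
\end{equation}
The support function of $K(s)+\BB$ is $h+|\nu|$. So $\ddot G$ is given by (\ref{A.3}) with $\varphi=1$, with $q_j+1$ in place of $q_j$, and with $\Pi=\prod_j(q_j+1)$ in place of $\det Q$.

\emph{Step 2: a constraint from the convexity of $H$.} Let $z$ be the second block of $\nabla H(\nu,s\nu)\in\mathbf K$, so that $|z|\le\eta$, and put $z_j=\langle z,e_j\rangle$. Let $\mathsf H$ be the bilinear form $\nabla^2H(\nu,s\nu)$, and put $\hat e_j=(e_j,se_j)$, $\hat\nu=(0,\nu)$, and $b_j=\mathsf H[\hat e_j,\hat\nu]$. The chain rule gives
\[
\dot h=\langle z,\nu\rangle,\qquad\ddot h=\mathsf H[\hat\nu,\hat\nu],\qquad a_j=z_j+b_j,\qquad\mathsf H[\hat e_j,\hat e_{j'}]=q_j\delta_{jj'}.
\]
Evaluating the nonnegative form $\mathsf H$ at $\hat\nu-\sum_j(b_j/q_j)\hat e_j$ shows that
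\[
\kappa:=\ddot h-\sum_j\frac{b_j^2}{q_j}\ge0.
\]
Also put $\beta=\sum_jb_j^2/(q_j(q_j+1))$.

\emph{Step 3: comparison.} We use the elementary inequality
\begin{equation}\label{A.4}
2|b_jz_j|\le\frac{\varepsilon b_j^2}{2q_j}+\frac{2q_jz_j^2}{\varepsilon}.
\end{equation}
With $\varepsilon=1$ it yields
\begin{equation}\label{A.5}
\ddot G\ge\int\Big(\kappa+\beta-\sum_j\frac{2b_jz_j+z_j^2}{q_j+1}\Big)\Pi\dd\nu\ge\int\Big(\kappa+\frac\beta2-2\eta^2\Big)\Pi\dd\nu.
\end{equation}
The factor multiplying $\varphi(p)$ in (\ref{A.3}) equals $\kappa-\sum_j(2b_jz_j+z_j^2-\dot h^2)/q_j$. We have $\det Q\le\Pi$ and $\det Q/q_j\le\Pi/(q_j+1)$. So (\ref{A.4}) gives, for $\varepsilon\in(0,1]$,
\begin{equation}\label{A.6}
\ddot F_\varphi\ge\int\varphi(p)\,\kappa\det Q\dd\nu-\int\Big(\frac{\varepsilon\beta}2+\Big(\frac2\varepsilon+d\Big)\eta^2\Big)\Pi\dd\nu.
\end{equation}
In both cases of the theorem, $\varphi(p)\kappa\det Q\ge-\varepsilon\kappa\Pi$. Adding $\varepsilon$ times (\ref{A.5}) to (\ref{A.6}), we obtain
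\[
\ddot F_\varphi+\varepsilon\ddot G\ge-\frac{(d+4)\eta^2}{\varepsilon}\int\Pi\dd\nu.
\]
The last integral is the surface area of $K(s)+\BB$, which is at most that of $(\varrho+1)\BB$.
\end{proof}

We also need the first variation without any smoothness.

\begin{lemma}\label{lem:1}
Let $\mathbf K\subset\R^d\times\R^d$ be compact and convex, define $K(s)$ as in Theorem~\ref{thm:1}, and suppose $K=K(0)$ has nonempty interior. For continuous $\varphi$,
\[
\lim_{s\searrow0}\frac{F_\varphi(K(s))-F_\varphi(K)}s=\int_{\pd K}\varphi\,\bar v\dd\Ha,\qquad\bar v(p)=\max\{\langle z,\nu(p)\rangle:(p,z)\in\mathbf K\}.
\]
\end{lemma}

\begin{proof}
Place the origin in the interior of $K$, and let $r_s$ be the radial function of $K(s)$. Since $d_{\rm H}(K(s),K)=O(s)$, we have $r_s-r_0=O(s)$ uniformly. Fix a unit vector $e$ such that $p=r_0(e)e$ has a unique normal $\nu$, and put $p_s=r_s(e)e$.

Write $p_s=p'_s+sz_s$ with $(p'_s,z_s)\in\mathbf K$. As $p'_s\in K$, we have $\langle p_s-p,\nu\rangle\le s\langle z_s,\nu\rangle$. Since $p'_s\to p$, compactness gives $\limsup\langle z_s,\nu\rangle\le\bar v(p)$.

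Next, let $\nu_s$ be an outer unit normal of $K(s)$ at $p_s$. Uniqueness of $\nu$ gives $\nu_s\to\nu$. If $(p,z)\in\mathbf K$, then $p+sz\in K(s)$, and so $\langle p_s-p,\nu_s\rangle\ge s\langle z,\nu_s\rangle$.

Together these bounds show that $(r_s(e)-r_0(e))/s\to\bar v(p)/\langle e,\nu\rangle$. The claim follows from polar coordinates, dominated convergence, and ${\rm d}\Ha=r_0^{d-1}\dd e/\langle e,\nu\rangle$.
\end{proof}

\medskip\noindent\textbf{Theorem~\ref{thm:2}}
\begin{proof}
Absorb each $A^-$ into $A^0$, which is then continuous and of finite variation. Let $\Gamma$ be the continuous increasing process obtained by adding the following: $\sum_k\int_0^t\|g_k\|_{\rm F}^2\dd s$ and the variation of $A^0$, for each index process; the trace of $\langle y\rangle$; and the variation of the finite-variation part of $y$.

All assertions are local. After stopping, we may assume that $\Gamma$, $y$, $Y$, $\pi$, $\|M\|$, $A^0$, and $A^+$ are bounded, and that (\ref{3.2}) holds with a deterministic constant. Choose $\varrho$ so that $A^0_s+A^+_{s'}+\co x\subseteq\varrho\BB$ for all $s,s'$ and all $x$ in a ball of $\HH$ containing the values of $M$. Stopping again, assume that the $\varphi^n$ are bounded in $\mathcal C^1((\varrho+1)\BB)$.

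\emph{Step 1: a dominating submartingale.} Fix one index process and $s\le t$. Put
\[
K'=A^0_s+A^+_s+\co M_t,\qquad K''=A^0_t+A^+_s+\co M_t\subseteq\I_t,\qquad\Delta_{s,t}=G(\I_t)-G(K'').
\]
By (\ref{A.0}) we have $|\I_t\setminus K''|\le\Delta_{s,t}$. Therefore
\begin{equation}\label{A.7}
|\I_t\triangle K'|\le C(\Gamma_t-\Gamma_s)+\Delta_{s,t},\qquad|K'\triangle\I_s|\le C\|M_t-M_s\|.
\end{equation}

Let $\varphi$ be $\mathcal F_s$-measurable, with $(\varphi,\varepsilon)$ as in either case of Theorem~\ref{thm:1}, and put $A=A^0_s+A^+_s$. For $x,x'\in\HH$ apply that theorem to
\begin{equation}\label{A.8}
\mathbf K=\Big\{\Big(a+\sum_k\lambda_kx_k,\ \sum_k\lambda_kx'_k\Big):a\in A,\ \lambda\in\Lambda\Big\},\qquad\eta=\|x'\|.
\end{equation}
It shows that the continuous function $x\mapsto(F_\varphi+\varepsilon G)(A+\co x)+C_0\|x\|^2/\varepsilon$ is convex on the chosen ball of $\HH$. Apply Jensen's inequality under the conditional law of $M_t$ given $\mathcal F_s$. Note that $\E_s\|M_t\|^2-\|M_s\|^2\le\E_s[\Gamma_t-\Gamma_s]$ and $d_{\rm H}(K',K'')\le\Gamma_t-\Gamma_s$. We obtain, with $C$ independent of $\varphi$ and $\varepsilon$,
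\begin{equation}\label{A.9}
\E_s\big[(F_\varphi+\varepsilon G)(K'')-(F_\varphi+\varepsilon G)(\I_s)\big]\ge-\frac C\varepsilon\,\E_s[\Gamma_t-\Gamma_s].
\end{equation}

With this $C$, put $\Xi=G(\I)+(C+1)\Gamma$. Taking $\varphi=0$ and $\varepsilon=1$ gives
\begin{equation}\label{A.10}
\E_s[\Delta_{s,t}+\Gamma_t-\Gamma_s]\le\E_s[\Xi_t-\Xi_s].
\end{equation}
So $\Xi$ is a bounded continuous submartingale. Next take $\pm\varphi$ and $\varepsilon=1$, and use $|F_\varphi(\I_t)-F_\varphi(K'')|\le\Delta_{s,t}$. This gives the first of the inequalities
\begin{equation}\label{A.11}
\big|\E_s[F_\varphi(\I_t)-F_\varphi(\I_s)]\big|\le\E_s[\Xi_t-\Xi_s],\qquad\E_s|\I_t\triangle\I_s|^2\le C\,\E_s[\Xi_t-\Xi_s].
\end{equation}
The second follows from (\ref{A.7}), (\ref{A.10}), and the boundedness of $\Gamma$ and $\Delta$.

\emph{Step 2: the semimartingale property.} From now on let $\Xi$ be the sum of these submartingales over $n$. By (\ref{3.2}), (\ref{A.10}), and (\ref{A.11}),
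\[
|\E_s[Y_t-Y_s]|\le C\,\E_s[\Xi_t-\Xi_s].
\]
Thus $Y=(Y+C\Xi)-C\Xi$ is a difference of continuous submartingales.

\emph{Step 3: the volatility.} After further stopping, $\E\int_0^T|\zeta|^2\dd t<\infty$. Put $\mathsf n_\delta=(W_{t+\delta}-W_t)/\sqrt\delta$. We use Lebesgue's differentiation theorem for $L^2(\Omega)$-valued functions, the It\^o isometry, and the a.e.\ differentiability of finite-variation functions. For a.e.\ $t$ they give, as $\delta\searrow0$,
\begin{gather*}
Y_{t+\delta}-Y_t=\sqrt\delta\,\langle\zeta_t,\mathsf n_\delta\rangle+o_{\PP}(\sqrt\delta),\qquad
y_{t+\delta}-y_t=\sqrt\delta\,\sigma_{y,t}\mathsf n_\delta+o_{\PP}(\sqrt\delta),\\
M_{t+\delta}-M_t=\sqrt\delta\,g_t\mathsf n_\delta+o_{\PP}(\sqrt\delta)\ \text{ in }\HH,\qquad\E[\Xi_{t+\delta}-\Xi_t]=O(\delta).
\end{gather*}
Fix such a $t$. By (\ref{A.10}) and (\ref{A.11}), the remainder in (\ref{3.2}) over $[t,t+\delta]$ has absolute mean $O(\delta)$. By (\ref{A.7}) and (\ref{A.10}), we may replace each $\I_{t+\delta}$ in the leading term by
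\[
A^0_t+A^+_t+\co(M_t+\sqrt\delta\,g_t\mathsf n_\delta)
\]
at a cost of $o_{\PP}(\sqrt\delta)$.

The resulting relation involves only $\mathcal F_t$-measurable quantities and $\mathsf n_\delta$. Its law is unchanged if $\mathsf n_\delta$ is replaced by one standard normal vector $\mathsf n$ independent of $\mathcal F_t$. Divide by $\sqrt\delta$ and apply Lemma~\ref{lem:1} to (\ref{A.8}), with $x=M_t$ and $x'=g_t\mathsf n$. This gives
\begin{equation}\label{A.12}
\langle\zeta_t-\sigma_{y,t}^{\intercal}\pi_t,\mathsf n\rangle=\sum_n\int_{\pd\I^n_t}\varphi^n_t(p)\max_{v\in\mathcal V^n_t(p)}\langle v,\mathsf n\rangle\dd\Ha(p),
\end{equation}
where $\mathcal V_t(p)=\{\sum_k\lambda_kg_{k,t}^{\intercal}\nu(p):\lambda\text{ represents }p\}$. Both sides are continuous in $\mathsf n$, so a.s.\ the identity holds for all $\mathsf n\in\R^m$.

First take $Y=|\I|$, and add the identities for $\mathsf n$ and $-\mathsf n$. The width of $\mathcal V_t(p)$ in each coordinate direction then has integral zero. Hence $\mathcal V_t(p)$ is a singleton for $\Ha$-a.e.\ $p$, which is (i). For general $Y$, (\ref{A.12}) is now (\ref{3.3}).

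\emph{Step 4: the singular part.} Let the index processes be contraction-free and let $y$ be an It\^o process. Then $\Gamma$ is absolutely continuous. We claim that $Y^{\sg}$ is nondecreasing whenever all $\varphi^n\ge0$ on $(\varrho+1)\BB$.

Scale $Y$ so that the $\varphi^n$ satisfy the bounds of Theorem~\ref{thm:1}. Since $F_{\varphi^n_s}$ and $G$ are monotone, (\ref{A.9}) remains true with $\I_t$ in place of $K''$. Fix $\varepsilon\in(0,1]$ and put $Y^\varepsilon=Y+\varepsilon\sum_nG(\I^n)+C\Gamma/\varepsilon$ with $C$ large. By (\ref{3.2}) and (\ref{A.7}),
\begin{equation}\label{A.13}
\E_s[Y^\varepsilon_t-Y^\varepsilon_s]\ge-C\sum_n\E_s(\Delta^n_{s,t})^2.
\end{equation}
Take a partition $(t_j)$ of $[s,t]$ and write $\Delta_j=\Delta^n_{t_j,t_{j+1}}$. By (\ref{A.10}) and boundedness,
\[
\E\Big(\sum_j\Delta_j\Big)^2=\E\sum_j\Delta_j\Big(\Delta_j+2\E_{t_{j+1}}\sum_{j'>j}\Delta_{j'}\Big)\le C\,\E\sum_j\Delta_j\le C.
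\]
By the continuity of $A^+$, $\max_j\Delta_j\to0$ boundedly as the mesh tends to zero. The Cauchy--Schwarz inequality then gives $\E\sum_j\Delta_j^2\to0$. Summing (\ref{A.13}) over the partition shows that $Y^\varepsilon$ is a submartingale. Its singular part, $Y^{\sg}+\varepsilon\sum_nG(\I^n)^{\sg}$, is therefore nondecreasing. Letting $\varepsilon\searrow0$ along a sequence proves the claim.

The claim applies to $|\I^n|$. If all $\varphi^n>0$, then after further stopping $1/C\le\varphi^n\le C$ on $(\varrho+1)\BB$. Apply the claim to $Y-C^{-1}\sum_n|\I^n|$ and to $C\sum_n|\I^n|-Y$. This gives
\[
C^{-1}\sum_n{\rm d}|\I^n|^{\sg}\le{\rm d}Y^{\sg}\le C\sum_n{\rm d}|\I^n|^{\sg},
\]
which proves (iii).
\end{proof}

\medskip\noindent\textbf{Theorem~\ref{thm:3}}
\begin{proof}
By a linear change of time, take $T=4$. We treat $d=2$. For $d>2$, replace the triangle $K$ below by $K\times[0,1]^{d-2}$ and integrate $\varphi$ over the cube.

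\emph{Step 1: construction.} Let $\chi_1,\chi_2\ge0$ be continuous functions of time, positive exactly on $(0,1)$ and $(2,3)$ respectively, with $\int\chi_j^2\dd t=1$. Put $L=\int\chi_1\dd W^1$ and $\ell=L_1$. Let $\vartheta:\R^2\to[0,1]$ be smooth, equal to $1$ on $\BB/100$, and zero outside $\BB/50$. Let $(X,Z)$ start at the origin and solve
\[
{\rm d}(X,Z)=\chi_2\,\vartheta(X,Z)\dd(W^1,W^2).
\]
It stays in $\BB/50$. Put $\bar Z_t=Z_t-\min\{(t-1)^+,1\}$ and $K=\{i:-4\le i_2\le-|i_1|\}$, and define
\[
I_{1,t}=\co\{\pm(L_t,L_tX_t)\},\qquad I_{2,t}=K+(0,\bar Z_t)+I_{1,t},\qquad A_t=\bigcap_{u\le t}I_{2,u},\qquad\I^\circ=I_1+A.
\]
Since $LX=\int L\dd X$, both $I_1$ and $I_2$ are set-valued It\^o processes with two continuous square-integrable integrands. Every $I_{2,u}$ contains the disc of radius $1/2$ about $(0,-3)$. Hence $A$ has nonempty interior. It is continuous, because its radial function about that point is a running minimum of jointly continuous radial functions.

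For $u\le1$ we have $I_{2,u}\supseteq K=I_{2,0}$. On $\{\ell\ge4\}$ and for $u\ge1$,
\[
K\cap I_{2,u}=\{i\in K:i_2\le\bar Z_u+X_ui_1\}.
\]
Indeed, $I_{2,u}$ lies below this line because $|X|\le1$. Conversely, a point of $K$ below the line lies vertically beneath the segment $(0,\bar Z_u)+I_{1,u}$, at a distance $r\le4$, and $(0,-r)\in K$. Thus, on $\{\ell\ge4\}$ and for $t\ge2$,
\begin{equation}\label{A.14}
A_t=\Big\{i\in K:i_2\le-1+\min_{2\le u\le t}(Z_u+X_ui_1)\Big\}.
\end{equation}

Suppose that $Y_t=\int_{\I^\circ_t}\varphi(i,y_t)\dd i$ is a semimartingale on $[2,3]$. Condition on an $\mathcal F_2$-event of positive probability on which $4\le\ell\le5$ and $y_2$ is interior to a fixed closed ball $O'\subset O$. Reparameterize $[2,3]$ as $[0,1]$ by the clock $\int_2^t\chi_2^2\dd u$. Until it leaves $\BB/100$, $(X,Z)$ then agrees with a standard planar Brownian motion on $[0,1]$, for which we use the same letters.

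Let $\Gamma_t$ be the sum of $t$, the trace of $\langle y\rangle_t$, and the variations of the finite-variation parts of $y$ and $Y$. Choose a stopping time $\tau\in(0,1]$ up to which $(X,Z)\in\BB/100$, $y\in O'$, and $\Gamma\le1$. Put
\[
f_A(x)=\max_{i\in A}(i_2-xi_1),\qquad R_t=-1+Z_t-f_{A_t}(X_t)\ge0.
\]
The bounded continuous process $R$ is the vertical gap between the cutting line and $A_t$. If $R_t>0$, then $A$ is constant just after $t$. By continuity, $A$ is constant on every interval on which $R>0$. We derive two incompatible bounds for the time that $R$ spends near zero.

\emph{Step 2: an upper bound.} Let $A\subseteq K$ be a convex body and $v=(1,x)$. Sweeping its boundary along $\pm\ell v$ gives
\[
\Phi_A(x,y):=\int_{A+[-\ell v,\ell v]}\varphi(i,y)\dd i=\int_A\varphi(i,y)\dd i+\sum_\pm\int_{\pd A}\langle\nu,\pm v\rangle^+\,\phi_\pm\dd\Ha,
\]
where $\phi_\pm=\ell\int_0^1\varphi(p\pm r\ell v,y)\dd r$. For $|x|\le1$ and $y\in O'$ we have $\phi_\pm\ge\kappa/2$ with a constant $\kappa>0$. For either sign, $\int_{\pd A}\langle\nu,\pm v\rangle^+\dd\Ha=f_A(x)+f_{-A}(x)$. Therefore
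\[
\Phi_A-\kappa f_A=\int_A\varphi\dd i+\kappa f_{-A}+\sum_\pm\int_{\pd A}\big(\langle\nu,\pm v\rangle(\phi_\pm-\kappa/2)\big)^+\dd\Ha.
\]
Each integrand in the last sum is the positive part of a function with bounded $\mathcal C^2$ norm in $(x,y)$, and the perimeter of $A$ is bounded. So $\Phi_A-\kappa f_A+C(x^2+|y|^2)$ is convex and Lipschitz on $[-1,1]\times O'$, with constants independent of $A$ and $\ell$.

Consider a stochastic interval within $[0,\tau]$ on which $A$ is constant. There $Y=\Phi_A(X,y)$. The It\^o--Tanaka formula gives
\[
{\rm d}R={\rm d}Z-f_A'(X)\dd X-{\rm d}V,\qquad|f_A'|\le4,
\]
with $V$ nondecreasing. In particular ${\rm d}t\le{\rm d}\langle R\rangle\le17\dd t$. The finite-variation part of a convex Lipschitz function of $(X,y)$ is bounded below by $-C\dd\Gamma$. Applied to the function above, this gives ${\rm d}V\le C\dd\Gamma$.

For $0<\eta'<\eta$, let $j$ be a $\mathcal C^2$ function that vanishes on $[0,\eta']$ and has $0\le j''\le\eta^{-1}\mathbf 1_{(0,\eta)}$. Then $0\le j'\le1$. Apply It\^o's formula to $j(R)$ on the successive intervals during which $R$ passes from $\eta'$ to $\eta'/2$, stopped at $\tau$. They are a.s.\ finite in number, $A$ is constant on each, and $j(R)=0$ elsewhere. Taking expectations,
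\[
\tfrac12\E\int_0^\tau j''(R)\dd t\le\E j(R_\tau)+C\,\E\Gamma_\tau\le C.
\]
Letting $j''$ increase to $\eta^{-1}\mathbf 1_{(0,\eta)}$, with $\eta'\searrow0$, we obtain
\begin{equation}\label{A.15}
\E\int_0^\tau\mathbf 1_{\{0<R_t<\eta\}}\dd t\le C\eta\qquad\text{for all }\eta>0.
\end{equation}

\emph{Step 3: a lower bound.} For $a\in\R$ put $\beta^a=Z+aX$ and $\rho^a_t=\beta^a_t-\min_{u\le t}\beta^a_u$. If $R_t=0$, then (\ref{A.14}) shows that $\rho^a_t=0$ for some $a$. The time-reversed Brownian path then stays in a half-plane whose boundary passes through its starting point. For fixed $t>0$ this has probability zero, since that path enters all four open quadrants immediately. So (\ref{A.15}) also holds for the event $\{R_t<\eta\}$.

For $a\in[0,1]$ and $t\le\tau$, the point $(a,-1+\min_{u\le t}\beta^a_u)$ belongs to $A_t$. Hence $R_t\le\rho^a_t$. For distinct $a_1,\dots,a_r\in[0,1]$ it follows that
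\begin{equation}\label{A.16}
\mathbf 1_{\{R<\eta\}}\ge\sum_k\mathbf 1_{\{\rho^{a_k}<\eta\}}-\sum_{k<k'}\mathbf 1_{\{\rho^{a_k}<\eta,\ \rho^{a_{k'}}<\eta\}}.
\end{equation}

For the single terms, define $j_\eta$ by $j_\eta(0)=j_\eta'(0)=0$ and $j_\eta''=\eta^{-1}\mathbf 1_{[0,\eta)}$. It\^o's formula for the reflected Brownian motion $\rho^a$ gives
\[
\frac{1+a^2}{2\eta}\,\E\int_0^\tau\mathbf 1_{\{\rho^a_t<\eta\}}\dd t=\E j_\eta(\rho^a_\tau)\ \longrightarrow\ \E\rho^a_\tau=-\E\min_{u\le\tau}\beta^a_u\qquad(\eta\searrow0).
\]
The limit is continuous in $a$, and it is positive because $\tau>0$. It is therefore at least some $c_0>0$ on $[0,1]$.

For the pair terms, let $a\ne a'$, and let $\mathsf e$ be the exit time of planar Brownian motion from the wedge $\{z+ax<1,\ z+a'x<1\}$. The exit time from a wedge of opening angle $\alpha$ has a finite $q$th moment whenever $q<\pi/(2\alpha)$ (\cite[Spitzer, 1958]{Sp}). Here $\alpha<\pi$, so we may take some $q\in(1/2,1)$. By time reversal and scaling,
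\[
\PP(\rho^a_t<\eta,\ \rho^{a'}_t<\eta)=\PP(\mathsf e>t/\eta^2)\le(\eta^2/t)^q\,\E\mathsf e^q.
\]
The integral of this bound over $t\in[0,1]$ is $o(\eta)$.

Now (\ref{A.16}) gives $\liminf_{\eta\searrow0}\eta^{-1}\E\int_0^\tau\mathbf 1_{\{R_t<\eta\}}\dd t\ge rc_0$. Since $r$ is arbitrary, this contradicts (\ref{A.15}).
\end{proof}

\medskip\noindent\textbf{Theorem~\ref{thm:4}}
\begin{proof}
Localize as in the proof of Proposition~\ref{pro:1}, and put $\epsilon_n=|\I^n_t\triangle\I^n_s|+|t-s|+|\xi_t-\xi_s|$. By (\ref{A.1}), $c^n_t-c^n_s=O(\epsilon_n)$. Since $\xi_t=F_{\psi^n_t}(\I^n_t)$, Taylor's formula in $(t,c)$ gives
\begin{equation}\label{A.17}
\xi_t-\xi_s=F_{\psi^n_s}(\I^n_t)-F_{\psi^n_s}(\I^n_s)+b^n_s(t-s)-\frac{\xi_s}{\gamma^n_s}(c^n_t-c^n_s)+O(\epsilon_n^2),
\end{equation}
where $b^n_s=\int_{\I^n_s}w^n(i)\,\pd_t\pd_cu^n_i(s,c^n_s)\dd i$. Multiply by $\gamma^n_s/\gamma_s$, sum over $n$, and use market clearing and (\ref{A.2}). This shows that $\xi$ is a smooth functional of the index processes and of $y=(t,D)$. Its coefficients are $\varphi^n=\gamma^n\psi^n/\gamma>0$, and the coefficient of $D$ is $-\xi/\gamma$.

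(i) By Theorem~\ref{thm:2}(ii), $\xi$ is a semimartingale, so $B$ exists. Formula (\ref{4.1}) follows from (\ref{3.3}), since $\theta=-\zeta/\xi$ and $\xi=\int_{\I^n}\psi^n\dd i$.

(ii) We have ${\rm d}(\log B)^{\sg}=-{\rm d}\xi^{\sg}/\xi$, and Theorem~\ref{thm:2}(iii) applies. The measures ${\rm d}|\I^n|^{\sg}$ are nonnegative, so their sum vanishes exactly when each of them does.

(iii) By hypothesis, $\log(\xi D)=X+\Sigma$ with $X$ an It\^o process and $\Sigma=-(\log B)^{\sg}$ nondecreasing. Give every investor $u_i(t,c)=e^i\log c$, the weight $w=1$, and the contraction-free index process
\[
\I_t=\{X_t\}+\big[0,\log(1+e^{\Sigma_t})\big].
\]
Then $\mu_t(c)=\xi_tD_t/c$. Put $c^n=\alpha_nD$ with $\alpha_n=\E\int_0^T\xi e^n\dd t\big/\E\int_0^T\xi D\dd t$. The market clears, the budgets bind, and $\mu(c^n)=\xi/\alpha_n$. Optimality follows from concavity.

(iv) Suppose that $\xi$ is a semimartingale on $[0,3T/4]$. For $n\ge2$, solving (\ref{A.17}) for $c^n_t-c^n_s$ shows that $c^n$ is a smooth functional of $\I^n$ and $y=(t,\xi)$. By Theorem~\ref{thm:2}, it is a semimartingale on that interval. Hence so is $c^1=D-\sum_{n\ge2}c^n$. But
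\[
\xi_t=\int_{\I^\circ_t}w^1(i)\,\pd_cu^1_i(t,c^1_t)\dd i,
\]
which contradicts Theorem~\ref{thm:3} with $y=(t,c^1)$. Thus neither $\xi$ nor $S$ is a semimartingale, and there is no money market account.
\end{proof}

\end{document}
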